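# The width threshold for principal eigenstate classical shadows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose an unknown $d$-dimensional state $\rho$ has an eigenstate $\phi$ with eigenvalue at least $1-\eta$, where $\eta$ is bounded away from $1/2$, and only $t$ copies of $\rho$ can be measured at a time. We ask how accurately expectation values of $\phi$ can be predicted at a cost independent of $d$. Up to a constant factor, the answer is
$$\theta_t=t\left(\frac{\eta}{2t(1-\eta)}\right)^t,$$
which is superexponentially smaller than the error of virtual distillation. Below this threshold, every adaptive protocol needs $\Omega(\sqrt d)$ copies, even for one known fidelity. Above it, the noise is free: classical shadows with accuracy $\epsilon$, for observables of squared Frobenius norm at most $B$, take $\Theta\big(B/(t\epsilon^2)+\sqrt B/\epsilon+1/\epsilon^2\big)$ copies, just as for pure states. The proof also locates the accuracy threshold for estimating $\mathrm{Tr}(\rho^t)$ from $t-1$ copies at a time, answering a question of Ye, Liu and Deng.

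## I. Introduction

Learning a quantum state has two costs. One is the number of copies consumed. The other is the number of copies that must be processed coherently before everything is read out, which we call the *width*. For a linear property $\mathrm{Tr}(O\rho)$, width is a convenience. Classical shadows reach any accuracy with single-copy measurements [2], and joint measurements only save samples [3].

Grier, Pashayan and Schaeffer [1] introduced a task for which width is a necessity: predicting properties of the principal eigenstate of $\rho$. They minimized the number of samples and allowed the width to grow. At constant noise, their protocol has width of order $1/\epsilon$. Virtual distillation [4, 5], which estimates $\mathrm{Tr}(O\rho^t)/\mathrm{Tr}(\rho^t)$, has bias of order $(\eta/(1-\eta))^t$ and so needs width of order $\log(1/\epsilon)$.

How much accuracy can a given width buy? Does working at the smallest possible width waste samples? We study these questions through the following task.

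> **Principal eigenstate classical shadows at width $t$**
>
> **Learning.** The input is a supply of copies of a state $\rho$ on $\mathbb C^d$ whose principal eigenstate $\phi$ has eigenvalue at least $1-\eta$. Each round measures at most $t$ fresh copies. Measurements may depend on earlier outcomes, but only classical information passes between rounds.
>
> **Estimation.** Given the record and a Hermitian $O$ with $\|O\|_\infty\le1$ and $\mathrm{Tr}(O^2)\le B$, output $\mathrm{Tr}(O\phi)$ to within $\epsilon$ with probability at least $2/3$.

Width counts copies, so it includes those loaded by resetting a register in the middle of a coherent computation.

### A. Main result

Fix $\eta_0<1/2$. Throughout, $0<\eta\le\eta_0$, $t\ge2$, $B\ge1$ and $0<\epsilon\le1/4$. Implicit constants depend only on $\eta_0$.

**Theorem 1.** *Let $s(d)$ be the least number of copies that solves the task in dimension $d$. There is a constant $C$ such that the following hold.*

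*(a) If $\epsilon\ge C\theta_t$, then*
$$\sup_d s(d)=\Theta\left(\frac{B}{t\epsilon^2}+\frac{\sqrt B}{\epsilon}+\frac1{\epsilon^2}\right).$$
*The protocol is nonadaptive and does not need to know $\eta$. The lower bound holds even when $\rho$ is pure.*

*(b) If $\epsilon<(1-2\eta)^2\theta_t/60$, then $s(d)=\Omega(\sqrt d)$ for all $d>t$. This holds even when $O$ is a rank-one projector known in advance.*

Since $\theta_{t+1}\le\theta_t/(4t)$, the constant-factor window between the two cases costs very little. For fixed $\eta$ and small $\epsilon$, the theorem determines the least width with dimension-free cost to within one copy. That width is
$$(1+o(1))\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}.$$
The noise level sets this threshold and has no other effect on the order of the sample complexity. Taking medians handles $M$ observables with an extra factor $\mathcal O(\log M)$.

### B. Technical challenges

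The measurement in [1] projects onto the symmetric subspace and leaves a bias of order $\eta/t$. We start from the *antisymmetric* subspace. Write $\rho=\sum_j\lambda_j\Phi_j$, with $\lambda=\lambda_1$ and $\phi=\Phi_1$. Put $o_j=\mathrm{Tr}(O\Phi_j)$, so that the target is $o=o_1$. Define
$$D(z)=\prod_j(1-z\lambda_j)=\sum_{k\ge0}(-z)^ke_k,\qquad A(z)=\sum_jo_j\lambda_j\prod_{i\ne j}(1-z\lambda_i)=\sum_{k\ge1}(-z)^{k-1}a_k.$$
Here $e_k\le1/k!$ is the probability that $k$ copies are found antisymmetric. The number $a_k$ can be read from the same experiment, and $|a_k|\le ke_k$. At $z_0=1/\lambda$ every noise eigenstate drops out, and $o=-A(z_0)/D'(z_0)$.

Width $t$ gives access to the truncations $D_t$ and $A_t$, which keep the terms with $k\le t$. The direct bound on the discarded tails misses $\theta_t$ by a factor of roughly $(2e)^t$. Closing this gap requires us to use both positivity of the eigenvalues and integrality of their multiplicities. The argument must also tolerate sampling error without the factor $\lambda^{-t}$ incurred by virtual distillation. The following theorem does both.

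**Theorem 2.** *Let $\rho$ and $\rho^\circ$ have principal eigenvalues at least $1-\eta$, and let $\|O\|_\infty\le1$. Mark the quantities belonging to $\rho^\circ$ with $\circ$. If $|D_t^\circ-D_t|\le\zeta$ and $|A_t^\circ-A_t|\le\xi$ on the disk $|z|\le3$, then*
$$|o^\circ-o|=\mathcal O\Big(\theta_t+|A_t^\circ(z_0)-A_t(z_0)|+\zeta+\xi\zeta+\xi/t\Big).$$

Thus $A_t$ must be known precisely at only one point. We obtain that value by using the symmetric measurement to cancel most of the variance of the antisymmetric one.

### C. Related work

At unrestricted width, pure states have sample complexity $\Theta(s^*)$, where $s^*=\sqrt B/\epsilon+1/\epsilon^2$ [3, 9]. Recent purity amplification bounds [7, 8] turn $\mathcal O(k)$ copies of $\rho$ into a state of high constant fidelity with $\phi^{\otimes k}$. Together with [3], they already imply Theorem 1(a) when $t$ is a large multiple of $s^*$. One of our measurements borrows the first-row extraction used in that literature.

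Polynomial filters that improve on the monomial of virtual distillation were proposed in [11, 12]. The closest precedent for superexponential accuracy is due to Shin, Lee, Lee and Jeong [13]. They use Newton's identities to extrapolate $\mathrm{Tr}(\rho^k)$ from $t$ moments with error at most $k/t!$, and they also treat observables. Combined with virtual distillation, this points to the same order of growth of the width, at a higher sample cost and without the threshold. The superlinear convergence of conjugate gradients [14] is a classical relative.

Single-copy lower bounds for principal eigenstates appear in [15, 16]. Ye, Liu and Deng [6] proved that estimating $\mathrm{Tr}(\rho^t)$ to accuracy $(2t)^{1-t}/10$ at width $t-1$ takes $\Omega(\sqrt d)$ copies. Our proof of part (b) follows their strategy of matching moments with Chebyshev polynomials and then randomizing the eigenvectors. They asked for the true accuracy threshold of their problem, and whether their indistinguishability principle extends to unitary orbits. Corollary 5 and Theorem 8 answer these questions. Single-copy measurements of full unitary orbits are treated in [17].

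### D. Open problems

We do not determine the exact dependence on $d$ below the threshold. The single-copy results of [18] suggest a staircase of exponents. We also do not track the constants as $\eta_0\to1/2$. Finally, our estimator searches for a state consistent with the data, and we make no claim about the running time of that search.

## II. Abbreviated preliminaries

We write $W_\pi$ for the operator permuting qudits by $\pi$, and $X^{(n)}$ for $X$ acting on qudit $n$. The standard symmetric joint measurement $\mathcal M_m$ is the POVM $\binom{d+m-1}{m}\Psi^{\otimes m}\,\mathrm d\Psi$ on the symmetric subspace of $m$ qudits. Here $\Psi$ ranges over pure states with Haar measure.

**Fact 3** ([1, Appendix B]). *Apply $\mathcal M_m$ to a state supported on the symmetric subspace. Set $y=\mathrm{Tr}\big(O((d+m)\Psi-I)\big)/m$ and $\bar O=\frac1m\sum_iO^{(i)}$. Then*
$$\mathbb E\,y=\langle\bar O\rangle,\qquad \mathrm{Var}\,y\le\frac B{m^2}+\frac2m+\langle\bar O^2\rangle-\langle\bar O\rangle^2 .$$

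Let $\kappa=\prod_{j\ge2}(1-z_0\lambda_j)=-z_0D'(z_0)$. Since $\prod_{j\ge2}(1-2\lambda_j)\ge1-2\eta_0$, we have
$$\kappa\ge1-2\eta_0,\qquad |D(z)|\ge(1-2\eta_0)\,|1-z\lambda|\quad\text{for }|z|\le2.\tag{1}$$
Both $|D|$ and $|A|$ are at most $e^3$ on $|z|\le3$.

## III. Outline of main theorem

Theorem 2 rests on a statement about the two noise spectra. Take finite lists $(x_i)$ and $(x_i^\circ)$ of nonnegative numbers, with weights $w_i,w_i^\circ\in[0,1]$. For $x\ge0$ set
$$h_w(x)=\sum_iw_i\mathbf 1[x_i>x]-\sum_iw_i^\circ\mathbf 1[x_i^\circ>x].$$
For a polynomial with $p(0)=0$, we then have $\int h_wp'=\sum_iw_ip(x_i)-\sum_iw_i^\circ p(x_i^\circ)$.

**Lemma 4** (Appendix A). *Suppose each list sums to at most $\eta$, where here any $\eta>0$ is allowed. At least one $h\in\{h_w,h_{1-w}\}$ has the following property. For each sign $\pm$ there is a monic polynomial $q$ of degree $t-1$, whose roots lie in $[0,\eta]$ and sum to at most $2\eta$, such that*
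$$\pm\int hq\le256\left(\frac\eta{2t}\right)^t.$$

Integrality enters because $h_w+h_{1-w}$ is an integer that moves in unit steps. The two functions therefore cannot change sign together, so one of them changes sign rarely. Appendix B derives Theorem 2 by separating the principal pole of $A/D$ from the noise poles.

The lemma also matches the lower bound of [6] up to a constant factor in the accuracy.

**Corollary 5** (Appendix A). *For any state $\rho$ and known $O$ with $\|O\|_\infty\le1$, width $t-1$ and $\mathrm{poly}(t)/\epsilon^2$ copies suffice to estimate $\mathrm{Tr}(O\rho^t)$ to accuracy $\epsilon$ whenever $\epsilon\ge C(2t)^{1-t}$. Here $C$ is absolute.*

Next we need data of the quality that Theorem 2 asks for. Let $\nu=B/t^2+1/t$.

**Theorem 6** (Appendix C). *There are two measurements of width $t$, independent of $O$, with the following properties. Given $O$, the first yields a number $Y_1$ and unbiased estimators $\hat e_k,\hat a_k$ for $1\le k\le t$, with*
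$$\mathrm{Var}\,\hat e_k\le\frac{k^2}{t\,k!},\qquad\mathrm{Var}\,\hat a_k=\mathcal O\left(\frac{t\nu k^3}{k!}\right).$$
*The second yields a number $Y_2$ with $\mathbb EY_2=\mathbb EY_1$. If $z\in[1,2]$ and $\beta\in\mathbb R$ are within $\mathcal O(t^{-1/2})$ of $z_0$ and $\kappa$, then*
$$Z(z,\beta)=\sum_{k=1}^t(-z)^{k-1}\hat a_k+\beta(Y_2-Y_1)$$
*has mean $A_t(z)$ and variance $\mathcal O(\nu)$.*

Section IV combines Theorems 2 and 6 into the upper bound. Part (b) of Theorem 1 needs two further results. For a unit vector $v$, let $U$ be Haar random among the unitaries fixing $v$, and write $\rho_U=U\rho U^\dagger$.

**Theorem 7** (Appendix D). *For $d>t$ there are states $\rho,\rho^\circ$, with principal eigenvalues at least $1-\eta$, such that $\mathbb E\rho_U^{\otimes k}=\mathbb E(\rho_U^\circ)^{\otimes k}$ for all $k\le t$, while*
$$|\langle v|\phi-\phi^\circ|v\rangle|\ge(1-2\eta)^2\theta_t/30.$$

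**Theorem 8** (Appendix D). *Consider any state $\rho$ and any adaptive protocol using at most $N$ copies. Let $P$ be the law of its record on $\rho_U$ when $U$ is drawn once. Let $Q$ be the law when $U$ is redrawn in every round. Then $\|P-Q\|_{TV}=\mathcal O(N/\sqrt d)$.*

At width $t$, the two states of Theorem 7 have the same $Q$. Their laws $P$ are therefore $\mathcal O(N/\sqrt d)$ apart. Since $U$ preserves the fidelity with $v$, a protocol as accurate as in part (b) separates these laws by at least $1/3$. This proves part (b).

The last result supplies the lower bound in part (a).

**Theorem 9** (Appendix E). *If $N$ copies solve the width-$t$ task for pure states in every dimension, then $N=\Omega(B/(t\epsilon^2)+s^*)$.*

## IV. The estimation procedure

The learner performs the first measurement of Theorem 6 a total of $2b$ times, and the second $b$ times. This uses at most $3tb$ copies. Put $\sigma=\sqrt{\nu/b}$, and let $K,K'$ be large constants. Given $O$, the estimator takes three steps.

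1. **Calibrate.** Average the first $b$ runs of the first measurement to obtain estimates $\hat D,\hat A$ of the polynomials $D_t,A_t$. Let $\hat z$ minimize $|\hat D|$ on $[1,2]$, and set $\hat\kappa=-\hat z\hat D'(\hat z)$.
2. **Refine.** Use the remaining runs to form the average $\hat Z$ of $b$ independent copies of $Z(\hat z,\hat\kappa)$.
3. **Fit.** Among the states $\rho^\circ$ satisfying
$$\sup_{|z|\le3}|D_t^\circ-\hat D|\le\frac K{\sqrt{tb}},\qquad\sup_{|z|\le3}|A_t^\circ-\hat A|\le K\sqrt t\,\sigma,\qquad|A_t^\circ(\hat z)-\hat Z|\le K'\sigma,\tag{2}$$
choose one with the largest principal eigenvalue and output $o^\circ$. Output $0$ if there is none.

By Theorem 6 and Markov's inequality, $\rho$ itself meets the first two conditions with probability at least $0.9$. In that event,
$$|\hat D-D|\le K/\sqrt t+\sum_{k>t}3^k/k!=\mathcal O(t^{-1/2})\quad\text{on }|z|\le3.$$
Then (1) gives $|\hat z-z_0|=\mathcal O(t^{-1/2})$, and Cauchy's estimates give the same bound for $|\hat\kappa-\kappa|$. Chebyshev's inequality now shows that $\rho$ meets the third condition with conditional probability at least $0.9$.

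Suppose $\rho$ satisfies (2). The chosen state then has principal eigenvalue at least $\lambda$, so Theorem 2 applies with $\zeta=2K/\sqrt{tb}$ and $\xi=2K\sqrt t\,\sigma$. Each of $\zeta$, $\xi\zeta$ and $\xi/t$ is $\mathcal O(\sigma)$. Moreover,
$$|A_t^\circ(z_0)-A_t(z_0)|\le2K'\sigma+\mathcal O(\xi|\hat z-z_0|)=\mathcal O(\sigma).$$
Hence the error is $\mathcal O(\theta_t+\sigma)$ with probability at least $0.8$.

### A. Choice of parameters

Let $K''$ be a large constant. If $t>\lceil K''s^*\rceil$, reduce $t$ to that value. This is harmless because afterwards $\theta_t\le1/t\le\epsilon^2/K''$. Now take $b=\lceil K''\nu/\epsilon^2\rceil$. The error is at most $\epsilon$, and the number of copies is
$$\mathcal O\left(\frac B{t\epsilon^2}+\frac1{\epsilon^2}+t\right).$$
The last term is $\mathcal O(s^*)$, and so is the first if $t$ was reduced. This completes the proof of Theorem 1.

### B. Comparison to alternative approaches

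The table shows the guarantees at fixed $\eta$.

| Method | Width | Copies |
|---|---|---|
| Purify, measure, average [1] | $\Theta(1/\epsilon)$ | $\mathcal O(B/\epsilon^2+\epsilon^{-5/2})$ |
| Virtual distillation with shadows [10] | $\Theta(\log(1/\epsilon))$ | $\mathcal O(B\epsilon^{-2-c})$, with $c=c(\eta)>0$ |
| Purity amplification [7, 8], then [3] | $\Theta(s^*)$ | $\mathcal O(s^*)$ |
| Theorem 1 | any $t\ge(1+o(1))\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}$ | $\Theta(B/(t\epsilon^2)+s^*)$ |

Purity amplification can also be run on smaller blocks. Its infidelity per output is then of order $\eta/t$, so it still needs width of order $1/\epsilon$.

## Appendix A: Cancelling the noise spectrum

### 1. Polynomials on a set with small sum

For $0\le u_0<\dots<u_m$, let $\omega(x)=\prod_j(x-u_j)$ and
$$\mathcal E(u)=\Big(\sum_j1/|\omega'(u_j)|\Big)^{-1}.$$
If $\deg f\le m$, Lagrange interpolation shows that $\sum_jf(u_j)/\omega'(u_j)$ is the coefficient of $x^m$ in $f$. Since $\omega'(u_j)$ has sign $(-1)^{m-j}$, the interpolating polynomial $q_u$ with $q_u(u_j)=(-1)^{m-j}\mathcal E(u)$ is monic of degree $m$.

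**Lemma 10.** *For $m\ge1$, we have $\mathcal E(u)\le\big(\sum_ju_j/(2m)\big)^m$.*

*Proof.* Give $u_j$ probability $\mathcal E(u)/|\omega'(u_j)|$. By the interpolation identity, $q_u$ is orthogonal to every polynomial of lower degree. It is therefore the $m$th monic orthogonal polynomial of this measure, and its norm is $\mathcal E(u)$.

The Jacobi matrix of the measure has eigenvalues $u_j$. Its off-diagonal entries $b_1,\dots,b_m>0$ have product equal to that norm. The matrix is positive semidefinite, so testing it on $(1,-1,1,\dots)$ gives $2\sum_ib_i\le\sum_ju_j$. Apply the AM–GM inequality. ∎

### 2. Counting sign changes

Let $x_*\le\eta$ be the largest entry of the two lists. Lemma 4 is trivial if there is no positive entry, so assume $x_*>0$.

**Lemma 11.** *There are $L\in[x_*,2\eta]$ and $h\in\{h_w,h_{1-w}\}$ such that*
$$\int|h|\le4L,\qquad\int_0^\infty N_h(x)\,dx\le\eta-L/2,$$
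*where $N_h(x)$ counts the sign changes of $h$ on $[x,\infty)$, ignoring zero values.*

*Proof.* Visit the positive entries of both lists in decreasing order, breaking ties arbitrarily. The pair $(h_w,h_{1-w})$ performs a walk from $(0,0)$ with steps of the form $\pm(w,1-w)$. Its coordinate sum is an integer that changes by $\pm1$.

Call the first coordinate *high* when it is $\ge0$, and the second when it is $>0$. If both are high, the sum is at least $1$. If neither is, the sum is at most $-1$. The coordinates move in the same direction, so no step changes the status of both.

Call a step a *crossing* if it changes a status and is not the first step. Call every other step *idle*, and let $W(x)$ count the idle steps at entries greater than $x$. Each sign change requires its own crossing. Hence $N_{h_w}(x)+N_{h_{1-w}}(x)+W(x)$ is at most the number of entries greater than $x$. Integrating, with $L=\int W$, gives
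$$\int N_{h_w}+\int N_{h_{1-w}}\le2\eta-L.$$
Choose $h$ with the smaller integral. Since $W\ge1$ on $[0,x_*)$, we have $L\ge x_*$.

The crossings of each coordinate alternate between upward and downward steps. The coordinate sum therefore has modulus at most $W+2$. Just after a crossing, the coordinate that crossed has modulus at most $1$, so both have modulus at most $W+3$. This bound holds initially and is preserved by idle steps. Thus $|h|\le W+3\le4W$ on $[0,x_*)$. ∎

### 3. Proof of Lemma 4

Take $h$ and $L$ from Lemma 11. Replacing $h$ by $-h$ if necessary, it suffices to treat the sign $+$. We use the exchange argument of Remez.

Let $m=t-1$ and $0<\delta<x_*$. Let $K_\pm$ be the union of $[0,\delta]$ with the closure of $\{\pm h>0\}$. Among increasing tuples with $u_j\in K_{(-1)^{m-j}}$, choose $u$ maximizing $\mathcal E$. A maximizer exists because the sets are compact and $\mathcal E\to0$ when two points merge.

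We claim that $q_u\le\mathcal E(u)$ on $K_+$ and $q_u\ge-\mathcal E(u)$ on $K_-$. The roots of $q_u$ cut the line into $m+1$ intervals, each containing one $u_j$. If a point violates the claim, substitute it for the $u_j$ in its interval. The new tuple $\tilde u$ is admissible, and
$$1=\sum_j\frac{q_u(\tilde u_j)}{\tilde\omega'(\tilde u_j)}>\frac{\mathcal E(u)}{\mathcal E(\tilde u)},$$
contradicting maximality. It follows that $\int hq_u\le4L\,\mathcal E(u)$.

If $r\ge1$ of the points $u_0,\dots,u_{m-1}$ exceed some $x>\delta$, then together with $u_m$ they witness $r$ sign changes of $h$ beyond $x$. Integrating over $x$ gives
$$u_0+\dots+u_{m-1}\le\eta-L/2+m\delta.$$
From the definition, $\mathcal E(u)\le u_m\,\mathcal E(u_0,\dots,u_{m-1})$, and $u_m\le x_*\le L$. Lemma 10 and AM–GM now yield
$$\int hq_u\le256\left(\frac L8\right)^2\left(\frac{\eta-L/2+m\delta}{2(t-2)}\right)^{t-2}\le256\left(\frac{\eta+m\delta}{2t}\right)^t,$$
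where the factor with exponent $t-2$ is omitted when $t=2$.

The roots of $q_u$ interlace $u$. They therefore lie in $[0,\eta]$ and sum to at most $2\eta+m\delta$. Let $\delta\to0$ along a sequence on which the roots converge. ∎

For such a polynomial $q$, write $p(x)=t\int_0^xq=\sum_{k=1}^tp_kx^k$. It is monic. Since $t/(t-j)\le j+1$ for $j<t$,
$$|p_{t-j}|\le(j+1)(2\eta)^j/j!.\tag{3}$$

### 4. Proof of Corollary 5

Use generalized swap tests to estimate $\mathrm{Tr}(\rho^k)$ and $\mathrm{Tr}(O\rho^k)$, for all $k<t$, to accuracy $\xi$. This takes $\mathrm{poly}(t)/\xi^2$ copies. Choose any state $\rho^\circ$ consistent with the estimates.

Apply Lemma 4 to the two full spectra with $\eta=1$, first with weights $1/2$ and then with weights $(1+o_j)/2$ and $(1+o_j^\circ)/2$. Using both signs and (3), we obtain
$$|\mathrm{Tr}\,X(\rho^t-(\rho^\circ)^t)|\le256\,t(2t)^{-t}+\mathcal O(\xi)$$
for $X=I/2$ and for one of $X=(I\pm O)/2$. Subtract the two cases and take $\xi$ to be a small multiple of $\epsilon$. ∎

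## Appendix B: Stability of the principal eigenstate

We prove Theorem 2. We may assume that the expression inside its $\mathcal O(\cdot)$ is below a small constant, since $|o^\circ-o|\le2$ always.

### 1. Separating the principal pole

Set $\tilde D=D+D_t^\circ-D_t$ and $\tilde A=A+A_t^\circ-A_t$. By (1), $|D|\ge(1-2\eta_0)^2$ on $|z|=2$. Rouché's theorem shows that $\tilde D$ has exactly one zero $\tilde z$ inside this circle. It is simple and real, and (1) gives $|\tilde z-z_0|=\mathcal O(\zeta)$.

Put $\tilde\lambda=1/\tilde z>1/2$ and $\tilde o=-\tilde A(\tilde z)/\tilde D'(\tilde z)$. Since $|D'(z_0)|=\lambda\kappa$ is bounded below, Cauchy's estimates give
$$|\tilde o-o|=\mathcal O\big(|A_t^\circ(z_0)-A_t(z_0)|+\zeta+\xi\zeta\big).\tag{4}$$
In particular $|\tilde o|\le2$. It remains to compare $\tilde o$ with $o^\circ$.

Near zero, $A/D=\sum_{k\ge1}\mathrm{Tr}(O\rho^k)z^{k-1}$. Also, $\tilde A/\tilde D$ agrees with $A^\circ/D^\circ$ through order $z^{t-1}$. For $1\le k\le t$, the residue theorem therefore gives
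$$\frac1{2\pi i}\oint_{|z|=2}\frac{\tilde A}{\tilde D}\frac{dz}{z^k}=\sum_jo_j^\circ(\lambda_j^\circ)^k-\tilde o\tilde\lambda^k,\qquad\frac1{2\pi i}\oint_{|z|=2}\frac AD\frac{dz}{z^k}=\sum_{j\ge2}o_j\lambda_j^k.$$
The two integrals differ by $\mathcal O((\xi+\zeta)2^{-k})$. Using $-D'$ and $-\tilde D'$ in place of $A$ and $\tilde A$ gives the same conclusion with every $o_j$, $o_j^\circ$ and $\tilde o$ replaced by $1$.

For $c\in\{-1,0,1\}$, define $w_j=(1+c\,o_j)/2$, and define $w_j^\circ$ and $\tilde w$ likewise. Form $h_w$ from the noise spectra $(\lambda_j)_{j\ge2}$ and $(\lambda_j^\circ)_{j\ge2}$. For any $p=\sum_{k=1}^tp_kx^k$ satisfying (3), we conclude that
$$\tilde w\,p(\tilde\lambda)-w_1^\circ\,p(\lambda^\circ)=-\int h_wp'+\mathcal O\big((\xi+\zeta)2^{-t}\big).\tag{5}$$

### 2. Filtering the noise

Let $R=t(\eta/2t)^t+(\xi+\zeta)2^{-t}$. The roots of any $q$ from Lemma 4 lie in $[0,\eta_0]$ and sum to at most $1$. With $c_0=e^{-2/(1-2\eta_0)}$, this implies
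$$c_0x^{t-1}\le q(x)\le x^{t-1}\qquad(x\ge1/2).\tag{6}$$

First take $c=0$, so that $h_w=h_{1-w}$. By (6), the left side of (5) has the sign of $\tilde\lambda-\lambda^\circ$. Applying Lemma 4 with the opposite sign gives $|p(\tilde\lambda)-p(\lambda^\circ)|=\mathcal O(R)$ for the resulting $p$. By (6), $|\tilde\lambda^t-(\lambda^\circ)^t|=\mathcal O(R)$. Using (6) once more, $|p(\tilde\lambda)-p(\lambda^\circ)|=\mathcal O(R)$ for *every* $p$ arising from the lemma, and also for $p=x^t$.

Now take the value $c=\pm1$ for which Lemma 4 applies to $h_w$. Equation (5) becomes
$$\tfrac c2(\tilde o-o^\circ)\,p(\lambda^\circ)=-\int h_wp'+\mathcal O(R).\tag{7}$$
Choosing the sign opposite to that of $c(\tilde o-o^\circ)$ gives $|\tilde o-o^\circ|\,p(\lambda^\circ)\le\mathcal O(R)$.

We have $|q|\le\eta^{t-1}$ on $[0,\eta]$ and $q\ge0$ beyond $\eta$. Hence
$$p(\lambda^\circ)\ge c_0\big((1-\eta)^t-2^{-t}\big)-t\eta^t.$$
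This is at least $c_0(1-\eta)^t/2$ once $t$ exceeds a constant depending on $\eta_0$. For smaller $t$, use $p=x^t$ in (7), noting that then $|\int h_wp'|\le\eta^t=\mathcal O(R)$. In both cases,
$$|\tilde o-o^\circ|=\mathcal O\big(R(1-\eta)^{-t}\big)=\mathcal O\big(\theta_t+(\xi+\zeta)(2-2\eta_0)^{-t}\big).$$
Since $(2-2\eta_0)^{-t}=\mathcal O(1/t)$, combining this with (4) proves Theorem 2. ∎

## Appendix C: The two measurements

We prove Theorem 6. By Schur–Weyl duality, $(\mathbb C^d)^{\otimes n}=\bigoplus_\mu\mathcal S_\mu\otimes\mathcal V_\mu$. Permutations act on $\mathcal S_\mu$, and $\rho^{\otimes n}$ acts on $\mathcal V_\mu$. The Young basis of $\mathcal S_\mu$ is indexed by the standard tableaux of shape $\mu$. We use four standard facts about it [19].

- An element of $\mathbb C[S_k]$ that commutes with $S_{k-1}$ is diagonal in this basis.
- The eigenvalue of $\sum_{i<k}W_{(i\,k)}$ is the column index minus the row index of the box containing $k$.
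- If $i$ and $i+1$ share a row, then $W_{(i\;i+1)}$ fixes the basis vector.
- The tableaux with $n$ in a given box span an irreducible representation of $S_{n-1}$.

### 1. Mean-square estimates

Let $\Pi_S$ project onto the antisymmetric subspace of the qudits in $S$. For $k\le n\le t$, define
$$E_k=\operatorname*{avg}_{S\subseteq[t],\,|S|=k}\Pi_S,\qquad V_{n,k}=k\operatorname*{avg}_{n\in S\subseteq[n],\,|S|=k}\Pi_S,\qquad J_n=\frac1n\Big(I+\sum_{i<n}W_{(i\,n)}\Big).$$
Put $\gamma=(1-2\eta_0)/4$, and let $P_n$ be the spectral projector of $J_n$ onto $[\frac12+\gamma,\infty)$. All these operators are diagonal in the Young basis for $t$ qudits.

Define one-qudit operators $G_k$ by
$$\sum_{k\ge1}(-z)^{k-1}G_k=\sum_j\Phi_j\prod_{i\ne j}(1-z\lambda_i).$$
Then $\|G_k\|_\infty\le1/(k-1)!$ and $a_k=\mathrm{Tr}(O\rho G_k)$. At $z=z_0$ the series equals $\kappa\phi$. For $n\in S$ and $|S|=k$, expanding in the eigenbasis of $\rho$ gives
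$$\mathrm{Tr}_{S\setminus n}\big(\rho^{\otimes(S\setminus n)}\,\Pi_S\big)=G_k/k.\tag{8}$$
Write $\|X\|_\rho^2=\mathrm{Tr}(\rho^{\otimes t}X^\dagger X)$.

**Lemma 12.** *We have*
$$\|E_k-e_k\|_\rho^2\le\frac{k^2e_k}t,\quad\|V_{n,k}\|_\rho^2\le k^2e_k,\quad\|V_{n,k}-G_k^{(n)}\|_\rho^2\le\frac{k^4e_k}n,\quad\|P_n-\phi^{(n)}\|_\rho^2\le\frac1{\gamma^2n}.$$

*Proof.* The first three bounds follow Hoeffding's calculation for U-statistics. The second is immediate from $\|\Pi_S\|_\rho^2=e_k$.

Both $\Pi_S-e_k$ and $\Pi_S-G_k^{(n)}/k$ have squared norm at most $e_k$. Two operators of the first kind are orthogonal when their sets are disjoint. By (8), two of the second kind are orthogonal when their sets meet only in $n$. For independent random sets, these conditions fail with probability at most $k^2/t$ and $k^2/n$ respectively. This gives the first and third bounds.

Similarly, $I-\rho^{(n)}$ and the operators $W_{(i\,n)}-\rho^{(n)}$ are pairwise orthogonal and have norm at most $1$. Hence $\|J_n-\rho^{(n)}\|_\rho^2\le1/n$.

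Let $F_x$ and $F'_y$ be the spectral projectors of $J_n$ and $\rho^{(n)}$. They commute with $\rho^{\otimes t}$, so $\mathrm{Tr}(\rho^{\otimes t}F_xF'_y)\ge0$. For real $f$,
$$\|f(J_n)-f(\rho^{(n)})\|_\rho^2=\sum_{x,y}(f(x)-f(y))^2\,\mathrm{Tr}(\rho^{\otimes t}F_xF'_y).$$
Take $f$ to be the indicator of $[\frac12+\gamma,\infty)$. Every eigenvalue $y$ of $\rho$ is at distance at least $\gamma$ from the jump, so $|f(x)-f(y)|\le|x-y|/\gamma$. The fourth bound follows. ∎

### 2. The tableau measurement

Measure the tableau of $t$ copies, and then apply $\mathcal M_1$ to every qudit. Let $\hat e_k$, $v_{n,k}$ and $p_n$ be the observed eigenvalues of $E_k$, $V_{n,k}$ and $P_n$. Let $y_n$ be the estimator of Fact 3 from qudit $n$.

Conditioned on the tableau, $\mathbb Ey_n^2\le B+3$, and $|\mathbb Ey_ny_{n'}|=|\langle O^{(n)}O^{(n')}\rangle|\le1$ for $n\ne n'$. The tableau projectors commute with $\rho^{\otimes t}$. So, for Hermitian $X_n$ that are diagonal in the Young basis and have observed values $x_n$,
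$$\mathbb E\,x_ny_n=\mathrm{Tr}(\rho^{\otimes t}X_nO^{(n)}),\qquad\mathbb E\Big(\sum_nx_ny_n\Big)^2\le(B+t+2)\sum_n\|X_n\|_\rho^2.\tag{9}$$

Let $I_k=\{n:\max(k,t/2)\le n\le t\}$, so that $|I_k|\ge t/(2k)$. Define
$$\hat a_k=\operatorname*{avg}_{n\in I_k}v_{n,k}\,y_n,\qquad Y_1=\operatorname*{avg}_{n\in I_1}p_n\,y_n.$$
The claims about $\hat e_k$ and $\hat a_k$ follow from (8), (9) and Lemma 12.

For $z,\beta$ as in the theorem and $n\in I_1$, set $X_n=\sum_{k\le t/2}(-z)^{k-1}V_{n,k}-\beta P_n$. By Lemma 12 and the factorial decay of $G_k$, each of its two terms is within $\mathcal O(t^{-1/2})$ of $\kappa\phi^{(n)}$ in $\|\cdot\|_\rho$. Thus $\|X_n\|_\rho^2=\mathcal O(1/t)$. Now
$$Z(z,\beta)-\beta Y_2=\operatorname*{avg}_{n\in I_1}x_ny_n+\sum_{t/2<k\le t}(-z)^{k-1}\hat a_k.$$
By (9), the first term has second moment $\mathcal O(\nu)$. The second has standard deviation $\mathcal O\big(\sqrt{t\nu}\sum_{k>t/2}2^k\sqrt{k^3/k!}\big)=\mathcal O(\sqrt\nu)$. It remains to construct $Y_2$ with mean $\mathbb EY_1$ and variance $\mathcal O(\nu)$.

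### 3. The first-row measurement

Choose $n\in I_1$ uniformly and measure the shape $\mu$ of $n$ copies. If $\mu_1<(\frac12+\gamma)n$, set $\pi_\mu=0$ and $Y_2=0$. Otherwise proceed as follows.

1. Let $m=\mu_1-\mu_2\ge2\gamma n$. Reset the register $\mathcal S_\mu$ to a tableau whose $m$ largest entries end the first row. The last $m$ qudits are now symmetric.
2. Apply $\mathcal M_m$ to those qudits, obtaining the estimator $y$ of Fact 3.
3. Output $Y_2=\pi_\mu y$, where $\pi_\mu$ is the fraction of standard tableaux of shape $\mu$ with $n$ in the first row.

Fix $n$. On $n$ qudits, $P_n$ selects exactly the tableaux with $n$ in the first row and $\mu_1\ge(\frac12+\gamma)n$. For a given shape, these basis vectors are related by unitaries in $\mathbb C[S_{n-1}]$. They therefore give the same reduced state $\omega_\mu$ on qudit $n$, and
$$\mathbb E[\pi_\mu\omega_\mu]=\mathrm{Tr}_{[n-1]}(P_n\rho^{\otimes n}).\tag{10}$$
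Averaging over $n$ and comparing with (9) gives $\mathbb EY_2=\mathbb EY_1$.

For the variance, write $\phi^\perp=I-\phi$ and $O-o=X+X^\dagger$, where $X=(\phi+\phi^\perp/2)(O-o)\phi^\perp$. Then $X^\dagger X\le4\phi^\perp$. With bars denoting averages over the $m$ qudits,
$$(\bar O-o)^2\le4\bar X^\dagger\bar X+2[\bar X,\bar X^\dagger]\le16\,\overline{\phi^\perp}+8/m.$$
Fact 3 now gives
$$\mathbb E[(y-o)^2\mid\mu]\le B/m^2+10/m+16\,\mathrm{Tr}(\phi^\perp\omega_\mu).$$
By (10), $\mathbb E[\pi_\mu\mathrm{Tr}(\phi^\perp\omega_\mu)]\le\|P_n-\phi^{(n)}\|_\rho^2=\mathcal O(1/t)$. Hence $\mathbb E[\pi_\mu^2(y-o)^2]=\mathcal O(\nu)$.

Finally, averaging over conjugation by $S_n$ contracts $\|\cdot\|_\rho$. It sends $P_n$ to the observable with value $\pi_\mu$. It sends $\phi^{(n)}$ to $\frac1n\sum_i\phi^{(i)}$, which is within $n^{-1/2}$ of $\lambda$ in this norm. Thus $\mathbb E(\pi_\mu-\lambda)^2=\mathcal O(1/t)$, and so $\mathbb E(Y_2-\lambda o)^2=\mathcal O(\nu)$ for every $n\in I_1$. ∎

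## Appendix D: Below the threshold

### 1. Proof of Theorem 7

Let $\lambda=1-\eta$, and let $T$ be the monic Chebyshev polynomial of degree $t$ on $[0,2\eta/t]$. Its roots sum to $\eta$. It takes the values $\pm2(\eta/2t)^t$ alternately at points $0=y_0<\dots<y_t\le\eta$. Set
$$\alpha=(1-2\eta)(\eta/2t)^t,\qquad\chi(x)=(x-\lambda)T(x),\qquad\chi^\circ=\chi-\alpha.$$
Since $|\chi(y_i)|\ge2\alpha$, both polynomials have a root in each interval $(y_{i-1},y_i)$. Their remaining roots are $\lambda$ and $\lambda^\circ=\lambda+\delta$, with $\delta>0$. Both sets of roots are positive and sum to $1$. We take them as the nonzero spectra of $\rho$ and $\rho^\circ$. By Newton's identities, their first $t$ power sums agree.

For $u\in\{y_t,\lambda\}$, let $r(x)=(x-u)T'(x)/t$. The roots of this monic polynomial weakly interlace both spectra. The residues of $r/\chi$, and those of $r/\chi^\circ$, are therefore nonnegative and sum to $1$. We can thus choose eigenvectors so that
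$$\langle v|(x-\rho)^{-1}|v\rangle=r(x)/\chi(x),\qquad\langle v|(x-\rho^\circ)^{-1}|v\rangle=r(x)/\chi^\circ(x).$$
The difference decays like $x^{-t-2}$ at infinity. Hence $\langle v|\rho^k|v\rangle=\langle v|(\rho^\circ)^k|v\rangle$ for $k\le t$.

Write $\rho$ in blocks with respect to $v$, with scalar corner $\rho_{vv}$, column $f$ and complementary block $M$. By the first fundamental theorem of invariant theory [20], the polynomial invariants under $U$ are generated by $\rho_{vv}$, $\mathrm{Tr}M^j$ and $f^\dagger M^jf$. Expand the projector $I-|v\rangle\langle v|$ in a generator of degree at most $t$. The result is a polynomial in the moments just matched. Every entry of $\mathbb E\rho_U^{\otimes k}$ is a homogeneous invariant of degree $k$, so the two averages agree for $k\le t$.

It remains to separate the fidelities. Let $g(x)=x-\lambda+T(x)/T'(x)$. The residue at the principal root $x\in\{\lambda,\lambda^\circ\}$ is $(x-u)/(tg(x))$. The difference of the two residues is affine in $u$. For one of our two choices of $u$, its modulus is therefore at least
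$$\frac{\lambda-y_t}{2t}\left(\frac1{g(\lambda)}-\frac1{g(\lambda^\circ)}\right).$$
On $[\lambda,1]$, the function $T/T'$ is positive, increasing and at most $1/t$. So the last expression is at least
$$\frac{1-2\eta}2\cdot\frac{t\delta}{1+t\delta}\ge\frac{1-2\eta}4\min(1,t\delta).$$
If $t\delta\le1$, then $\alpha=\delta\,T(\lambda^\circ)\le\delta(\lambda+\delta)^t\le e^2\delta\lambda^t$, which gives $t\delta\ge e^{-2}(1-2\eta)\theta_t$. Since $\theta_t\le1$ and $4e^2<30$, the theorem follows in either case. ∎

### 2. Proof of Theorem 8

We condition on any random seed and write sums over outcomes. Continuous outcomes only replace these sums by integrals.

Haar measure on $\mathrm U(d-1)$, with the Hilbert–Schmidt metric, satisfies the log-Sobolev inequality
$$\mathrm{Ent}(f^2)\le\mathcal O(1/d)\,\mathbb E|\nabla f|^2$$
for Lipschitz $f$, with an absolute constant [21]. By [22], any law with relative entropy $K$ from Haar measure can then be coupled to Haar measure so that $\mathbb E\|U-V\|_2^2=\mathcal O(K/d)$.

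Let $P_U$ be the outcome law of any measurement on $\rho_U^{\otimes n}$. The root fidelity of $\rho_U$ and $\rho_V$ is at least $1-\frac12\|(U-V)\sqrt\rho\|_2^2$. Multiplicativity and monotonicity of fidelity give
$$\sum_x\Big(\sqrt{P_U(x)}-\sqrt{P_V(x)}\Big)^2\le n\,\|(U-V)\sqrt\rho\|_2^2.\tag{11}$$

Apply (11) to the whole protocol, and differentiate along an orthonormal basis of Hermitian generators on $v^\perp$. The squares of these generators sum to $(d-1)(I-|v\rangle\langle v|)$. Hence $\sum_x|\nabla\sqrt{P_U(x)}|^2\le Nd$ almost everywhere. The log-Sobolev inequality now bounds the mutual information between $U$ and the record:
$$\sum_x\mathrm{Ent}\big(P_U(x)\big)=\mathcal O(N).$$

Let $K_i$ be the relative entropy of the posterior of $U$ from Haar measure after $i$ rounds. Under $P$, this is a nonnegative submartingale whose final value has mean $\mathcal O(N)$.

Suppose round $i$ uses $t_i$ copies. Its conditional outcome laws $p_i$ and $q_i$, under $P$ and $Q$, are mixtures over the posterior and over Haar measure respectively. The coupling, (11) and convexity give
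$$H_i:=\sum(\sqrt{p_i}-\sqrt{q_i})^2=\mathcal O(t_iK_{i-1}/d).$$
Each $t_i$ is determined by the past, and $\sum_it_i\le N$. Therefore $H:=\mathbb E\sum_iH_i=\mathcal O(N^2/d)$.

We finish with a form of the Hellinger chain rule (compare [23]). Let $X_i=\sqrt{q_i/p_i}-1$ at the observed outcome. Under $P$, it has conditional mean $-H_i/2$ and conditional second moment at most $H_i$. The probability that some $X_i<-1/2$ is at most $4H$. Outside that event,
$$1-Q/P\le-2\sum_i\log(1+X_i)\le2\Big|\sum_iX_i\Big|+2\sum_iX_i^2.$$
Orthogonality of martingale increments gives $\mathbb E|\sum_iX_i|\le\sqrt H+H/2$. Thus
$$\|P-Q\|_{TV}=\mathbb E_P(1-Q/P)_+\le2\sqrt H+7H.$$
This is $\mathcal O(N/\sqrt d)$ when $N\le\sqrt d$, and the claim is trivial otherwise. The same proof works when $U$ ranges over all of $\mathrm U(d)$. ∎

## Appendix E: The cost of limited width for pure states

We prove Theorem 9. The two qubit states with nonnegative amplitudes and $|\langle0|\phi\rangle|^2=(1\pm3\epsilon)/2$ have squared overlap $1-9\epsilon^2$. Hence $N=\Omega(1/\epsilon^2)$. It remains to show that $N\min(t,N)=\Omega(B/\epsilon^2)$. We fix $N$ and let $d\to\infty$.

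### 1. A planted subspace

Let $r=\lfloor B\rfloor$. Take independent standard complex Gaussian vectors $g_0,\dots,g_r\in\mathbb C^d$ and a uniform unit vector $\alpha\in\mathbb C^r$. Let $\phi$ be the pure state along the standard Gaussian vector
$$g=\sqrt{1-3\epsilon}\,g_0+\sqrt{3\epsilon}\sum_{j=1}^r\alpha_jg_j,$$
and let $O$ project onto the span of $g_1,\dots,g_r$.

In probability, $\mathrm{Tr}(O\phi)\to3\epsilon$, whereas an independent copy of $O$ has expectation value tending to $0$. The estimator tells these cases apart. So the joint law of the record and $(g_1,\dots,g_r)$ is at total variation distance at least $1/3-o(1)$ from the product of its marginals.

Restrict each POVM to the symmetric subspace and refine it to rank one. The outcome of round $i$ then specifies a symmetric unit tensor $F_i$ on $t_i$ qudits. Let $Q$ be the law of the record when every round receives the maximally mixed symmetric state. Expectations below are taken with the record drawn from $Q$, independently of $\alpha$ and the Gaussians. By the triangle inequality, the true joint law is at distance at least $1/6-o(1)$ from this reference law.

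Given $g$, the likelihood ratio of the record with respect to $Q$ is
$$\Lambda(g)\prod_i\frac{d(d+1)\cdots(d+t_i-1)}{\|g\|^{2t_i}},\qquad\text{where }\Lambda(g)=\prod_i\frac{|\langle F_i|g^{\otimes t_i}\rangle|^2}{t_i!}.$$
The factor multiplying $\Lambda$ tends to $1$ in $L^2$. Also $\mathbb E\Lambda^2\le(2N)!$, by the expansion below. Setting $\ell=\mathbb E_{g_0,\alpha}\Lambda(g)$, we obtain $\mathbb E\ell\to1$ and $\mathbb E|\ell-1|\ge1/3-o(1)$. Hence
$$\mathbb E\ell^2\ge10/9-o(1).\tag{12}$$

### 2. The second moment

We have $\mathbb E\ell^2=\mathbb E\Lambda(g)\Lambda(g')$, where $g'$ uses independent copies $g_0',\alpha'$. Given $\alpha$ and $\alpha'$, the vectors $g,g'$ are jointly complex Gaussian, with correlation of modulus $c=3\epsilon|\langle\alpha,\alpha'\rangle|$.

Expand by Wick's formula. There are at most $(2N)!$ pairings. Each gives a tensor network without self-loops, made from two copies of each $F_i$ and two of its conjugate. Contracting two tensors along all their shared legs is submultiplicative in Frobenius norm, so every network has modulus at most $1$.

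Suppose a pairing joins a tensor from round $i$ to one from a later round $j$ along $k\ge1$ legs. Their contraction has squared norm $\mathrm{Tr}(\tau_i\tau_j)$, where $\tau_i$ is the $k$-qudit marginal of $F_i$. Under $Q$, the conditional mean of $\tau_j$ given the past is the maximally mixed symmetric state. Its operator norm is at most $1/d$. All such pairings therefore contribute $o(1)$ in total.

The remaining pairings stay within rounds. In round $i$, exactly $\binom{t_i}k^2(t_i!)^2$ of them match $k$ legs of $g$ to the conjugate of $g'$. Each carries a correlation factor of modulus $c^{2k}$. Their total contribution is at most
$$\prod_i\sum_k\binom{t_i}k^2c^{2k}\le\exp\Big(c^2\sum_it_i^2\Big)\le\exp\big(c^2N\min(t,N)\big).$$
Finally, $\mathbb E|\langle\alpha,\alpha'\rangle|^{2k}\le k!/r^k$. With $u=9\epsilon^2N\min(t,N)/r$, this gives $\mathbb E\ell^2\le1/(1-u)+o(1)$ whenever $u<1$. Comparing with (12) yields $u\ge1/10$, as required. ∎
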